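# Width of simultaneous confidence bands and the number of visits in repeated functional data

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62G15; secondary 60G15, 62K05

**Keywords:** Confidence band; Functional data; Gaussian supremum; Optimal allocation; Repeated measures

## Abstract

Motivated by the planning of studies that record a curve at each of $m$ visits per subject, we ask how fast the large-sample simultaneous confidence band for the mean function narrows as $m$ grows. Pointwise intervals approach their limiting width at the rate $1/m$. We show that the band need not. Suppose that the standardized subject and visit effects have covariances comparable to Matérn kernels of smoothness $a$ and $b$, and let $\beta=\min(a,2)$. The excess width has order $1/m$ if $b>\beta/2$, order $(\ln m)/m$ if $b=\beta/2$, and order $m^{-\beta/(2\beta-2b)}$ if $b<\beta/2$. These orders are exact if $a>2$, or if $a<2$ and the standardized subject effect has a spectral density of Matérn order. Otherwise they hold up to one logarithmic factor. For smooth nondegenerate subject effects and uncorrelated, locally fractional visit effects, we also find the leading constant. When these visit effects are locally Brownian, the classical square-root rule for the optimal number of visits becomes a three-fifths power rule.

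## 1. Introduction

Many studies record a whole curve each time a subject is seen, as in longitudinal imaging or repeated sleep recordings. Such data are commonly described by a mean function, a random curve belonging to the subject, and a random curve belonging to the visit; see Di et al. [12].

Simultaneous confidence bands (SCBs) quantify the uncertainty about the entire mean function. Degras [11] and Cao et al. [6] constructed them for independent curves. Cao and Wang [5] treated repeated curves and showed how the within-subject covariance enters the band. Their theory keeps the number $m$ of visits fixed. Their simulations vary $m$, but use separable covariances, for which the critical value of the band does not depend on $m$.

In this paper we ask how much narrower the band becomes when more visits are recorded. For a scalar response the answer is classical. The variance of the mean of $n$ subjects is $(\sigma_B^2+\sigma_W^2/m)/n$, so the width of an interval approaches its floor at the rate $1/m$. If recruiting a subject costs as much as $r$ visits, the best $m$ is proportional to $r^{1/2}$; see Cochran [9]. Variance calculations of this kind underlie the design of multilevel experiments [17] and of functional magnetic resonance imaging studies [16].

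We show that bands obey a different law. Under the conditions of Theorem 2, the rate $1/m$ holds if and only if the visit effect has at least $\beta/2$ mean-square derivatives, where $\beta$ is the smoothness of the subject effect capped at two. Below this threshold, the main benefit of a further visit is that it lowers the critical value. For Matérn-type covariances every rate exponent between $1/2$ and $1$ occurs.

Several lines of work are related. Kac–Rice approximations to the critical value [15,21] require differentiable paths. Gaussian comparison inequalities [7,8] apply on a grid; for the expected maximum over $N$ points, [7] gives a change of at most order $\{(\ln N)/m\}^{1/2}$, whatever the smoothness. Barbour [3] and Daniels and Skyrme [10] found how Brownian-type noise raises a smooth deterministic peak; see also [13,14]. Our Theorem 3 uses their scaling, and must also handle random, possibly nearly flat peaks. The shape of a rough path near its maximum is known for Brownian motion [2], and was recently obtained for rough fractional Brownian motion by Mönch [18]. Ota [19] bounds the diameter of the set of near-maximizers of a general Gaussian process. To our knowledge, these works contain neither the threshold nor the rates for rough subject effects.

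Our main tool, Lemma A.6, bounds the contribution of each frequency scale to a Gaussian maximum. It has no logarithmic loss and holds for every continuous drift. Its proof combines the soft maximum, as used in [7], with the Maurey–Pisier rotation argument [20].

The rest of the paper proceeds as follows. Section 2 describes the model and the band. Section 3 gives the rates and the leading constant, and Section 4 applies them to the choice of $m$. Section 5 works out an example and Section 6 concludes. Assumptions and proofs are in the Appendix.

## 2. The model and the band

### 2.1. Subject and visit effects

For subjects $i\in\{1,\dots,n\}$ and visits $j\in\{1,\dots,m\}$, let
$$X_{ij}(s)=\mu(s)+\sigma(s)\{U_i(s)+V_{ij}(s)\},\qquad s\in[0,1],$$
where $\sigma$ is continuous and positive and subjects are iid. The subject effect $U_i$ has mean zero, unit variance and correlation function $K$. The visit effects $V_{ij}$ have mean zero and are uncorrelated with $U_i$. Put
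$$R_m(s,t)=\frac1m\sum_{j,j'=1}^m\operatorname{cov}\{V_{ij}(s),V_{ij'}(t)\}.$$
The average curve of a subject then has covariance
$$\bar G_m(s,t)=\sigma(s)\sigma(t)\{K(s,t)+R_m(s,t)/m\}.$$
If the visit effects are uncorrelated with common covariance $R$, then $R_m=R$. Under a separable AR-1 structure, $R_m$ is $R$ times a factor bounded away from zero and infinity.

### 2.2. The excess width

Fix $\alpha\in(0,1)$ and write $\|\cdot\|$ for the supremum norm on $[0,1]$. Let $Q_m$ be the $(1-\alpha)$ quantile of the supremum norm of the centered, unit-variance Gaussian process with the correlations of $\bar G_m$. The SCB of [5] is
$$\hat\mu(s)\pm n^{-1/2}w_m(s),\qquad w_m(s)=Q_m\bar G_m(s,s)^{1/2},$$
where $\hat\mu$ is a spline estimator based on dense noisy measurements. It is asymptotically correct under the conditions of [5, Corollary 1]. Those conditions exclude the roughest curves considered here. However, for any continuous Gaussian curves, the same band centered at the average of the $X_{ij}$ has coverage exactly $1-\alpha$ for all $n$ and $m$. Our results concern $w_m$, which depends only on the covariance and on $\alpha$.

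Let $U$ be a centered Gaussian process with covariance $K$, and let $Q_\infty$ be the $(1-\alpha)$ quantile of $\|U\|$. Infinitely many visits would give $w_\infty=Q_\infty\sigma$. We study the excess width
$$D_m=\sup_{s\in[0,1]}\frac{w_m(s)}{w_\infty(s)}-1=\frac{Q_m}{Q_\infty}\sup_{s\in[0,1]}\Big\{1+\frac{R_m(s,s)}m\Big\}^{1/2}-1.\tag{1}$$
Replacing the supremum by the value at any one location changes $D_m$ by $O(1/m)$. For a pointwise interval, the corresponding excess is $R_m(s,s)/(2m)+O(m^{-2})$.

## 3. Width of the SCBs

### 3.1. Rates in the number of visits

Assumptions (A1) and (A2) in the Appendix say that $K$ and $R_m$ are comparable to Matérn kernels of smoothness $a>0$ and $b>0$. Neither needs to be stationary. Assumption (A3) says that either $a>2$, or $a<2$ and $K$ has a spectral density of Matérn order. Let $\beta=\min(a,2)$ and
$$\rho_m=\begin{cases}m^{-1}&\text{if } b>\beta/2,\\ m^{-1}\ln m&\text{if } b=\beta/2,\\ m^{-\beta/(2\beta-2b)}&\text{if } b<\beta/2.\end{cases}$$

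**Theorem 1.** *Under Assumptions (A1)–(A2), there are $c,C>0$ such that, for all $m\ge2$,*
$$c\rho_m/\ln m\le D_m\le C\rho_m .$$
*If in addition (A3) holds or $b>\beta/2$, then $c\rho_m\le D_m\le C\rho_m$.*

The threshold has a simple interpretation. At distance $h$ from its peak, the subject effect has dropped by about $h^\beta$, while the averaged visit effect has moved by about $m^{-1/2}h^b$. These balance at height $m^{-\beta/(2\beta-2b)}$, which exceeds $1/m$ exactly when $b<\beta/2$. The difficulty in the proof is to control competing peaks at all other distances.

The next theorem characterizes the classical rate without assuming any power law for the visit effect.

**Theorem 2.** *Suppose that Assumptions (A1) and (A3) hold. Let $R_m(s,t)=\int_{[0,\infty)}\cos\{\omega(s-t)\}\,d\nu(\omega)$ for all $m$, where $\nu$ is the spectral measure of a stationary Gaussian process with continuous paths. If $\int\omega^\beta d\nu(\omega)<\infty$, then $D_m=O(1/m)$. Otherwise $mD_m\to\infty$.*

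In particular, when $a>2$, the band follows the pointwise rate exactly when these visit effects are mean-square differentiable.

### 3.2. The leading constant for smooth subject effects

For $b\in(0,1)$, let $B_b$ be two-sided fractional Brownian motion with $\mathrm EB_b(y)^2=|y|^{2b}$, and put
$$\mathcal C_b=\mathrm E\sup_{y\in\mathbb R}\{B_b(y)-y^2/2\}.$$
It is known that $\mathcal C_{1/2}=0.99619\ldots$; see [10,13]. Assumption (A4) requires a twice differentiable, nondegenerate subject effect. Assumption (A5) requires uncorrelated visit effects whose increments near $s$ behave like those of $\kappa(s)B_b$.

**Theorem 3.** *Under Assumptions (A4)–(A5), $m^{1/(2-b)}D_m\to A\in(0,\infty)$, where*
$$A=\frac{\mathcal C_b}{Q_\infty}\,\mathrm E\Big[\kappa(T)^{2/(2-b)}\,|U''(T)|^{-b/(2-b)}\,\mathbf 1(0<T<1)\ \Big|\ \|U\|=Q_\infty\Big].$$
*Here $T$ is the maximizer of $|U|$, and the conditional expectation is the version that is continuous in the level.*

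## 4. Selecting the number of visits

Suppose that a visit costs one unit and recruiting a subject costs $r$ units. With the budget $n(r+m)$ fixed and the rounding of $n$ ignored, the largest half-width relative to $\sigma$ is proportional to $(r+m)^{1/2}(1+D_m)$. Let $m^*(r)$ be any positive integer that minimizes this quantity.

**Corollary 1.** *Let $r\to\infty$. Under Assumptions (A1)–(A3),*
$$m^*(r)\asymp\begin{cases}r^{1/2}&\text{if } b>\beta/2,\\ (r\ln r)^{1/2}&\text{if } b=\beta/2,\\ r^{(2\beta-2b)/(3\beta-2b)}&\text{if } b<\beta/2.\end{cases}$$
*Under Assumptions (A4)–(A5),*
$$m^*(r)\sim\{2Ar/(2-b)\}^{(2-b)/(3-b)}.$$

Below the threshold the exponent ranges over $(1/2,2/3)$, so the square-root rule prescribes a vanishing fraction of the optimal number of visits. Both designs reach the limiting width to first order, but the square-root rule approaches it at a slower polynomial rate.

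## 5. Example

Let $K(s,t)=\cos\{\pi(s-t)/2\}$, so that $U(s)=\zeta\cos(\pi s/2)+\zeta'\sin(\pi s/2)$ with independent standard normal $\zeta,\zeta'$. Let $R_m(s,t)=e^{-10|s-t|}$. Then (A4) holds with $\psi_0$ and $\psi_1$ the cosine and sine of $\pi(s-1/2)/2$, and (A5) holds with $b=1/2$ and $\kappa^2=20$.

If $\zeta\zeta'>0$, then $T$ is interior, $\|U\|=(\zeta^2+\zeta'^2)^{1/2}$ and $|U''(T)|=\pi^2\|U\|/4$. Otherwise $T$ is an endpoint and $\|U\|=\max(|\zeta|,|\zeta'|)$. With $\Phi$ the standard normal distribution function,
$$\Pr(\|U\|\le q)=\tfrac12(1-e^{-q^2/2})+\tfrac12\{2\Phi(q)-1\}^2,$$
$$\Pr(0<T<1\mid\|U\|=q)=\frac{q}{q+(8/\pi)^{1/2}\{2\Phi(q)-1\}}.$$
For $\alpha=0.05$ this gives $Q_\infty\approx2.352$, a conditional probability of about $0.600$, and $A\approx1.04$. The leading terms are as follows.

| | Excess width | Optimal number of visits |
|---|---|---|
| Pointwise interval | $0.5\,m^{-1}$ | $r^{1/2}$ |
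| Simultaneous band | $1.04\,m^{-2/3}$ | $1.22\,r^{3/5}$ |

## 6. Conclusions

The value of a repeated curve for simultaneous inference depends on its roughness as well as on its variance. For the covariance classes studied here, planning rules based on variance components give the wrong order once the visit effect is less than half as smooth as the subject effect, with the latter smoothness capped at two.

Three limitations remain. First, a logarithmic gap is left in Theorem 1 when $b\le\beta/2$ and (A3) fails, which includes $a=2$. Second, for rough subject effects we determine the order but not the constant. Third, we describe the large-sample band with the true covariance. A smoother with a fixed number of knots removes the finest scales of the visit effect, and we have not studied the joint choice of knots and visits.

## Appendix

Gaussian processes are centered unless a drift is displayed. The letters $c,C$ denote positive constants that may depend on $\alpha$ and the model, but not on $m,h,k,l,\omega,\varepsilon,\theta$. The variables $\zeta,\zeta'$ are standard normal, with density $\varphi$. For kernels on $[0,1]^2$, $\Sigma'\preceq\Sigma$ means that $\Sigma-\Sigma'$ is positive semidefinite.

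If $\Sigma'\preceq\Sigma$, a continuous Gaussian process with covariance $\Sigma$ is, in law, the sum of independent continuous Gaussian processes with covariances $\Sigma'$ and $\Sigma-\Sigma'$. Enlarging the covariance therefore increases the mean of a convex functional. It also decreases the probability of a symmetric convex set, by Anderson's inequality [1]. Other standard facts on Gaussian measures can be found in [4].

### A.1. Assumptions

Let $f_a(\omega)=(1+\omega^2)^{-a-1/2}$ and $\Sigma_a(s,t)=\int_0^\infty\cos\{\omega(s-t)\}f_a(\omega)\,d\omega$.

- **(A1)** $c\Sigma_a\preceq K\preceq C\Sigma_a$ for some $a>0$.
- **(A2)** $c\Sigma_b\preceq R_m\preceq C\Sigma_b$ for some $b>0$ and all $m$.
- **(A3)** Either $a>2$, or $a<2$ and $K$ is stationary with a spectral density between $cf_a$ and $Cf_a$.
- **(A4)** The process $U$ has paths in $C^2[0,1]$. There are $\psi_0,\psi_1\in C^2[0,1]$ with $\psi_0>0$, $(\psi_1/\psi_0)'>0$ and $K(s,t)\succeq\psi_0(s)\psi_0(t)+\psi_1(s)\psi_1(t)$.
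- **(A5)** $R_m=R$ is continuous and does not depend on $m$. For some $b\in(0,1)$, some continuous $\kappa>0$ and every $u\in[0,1]$,
$$\frac{R(s,s)+R(t,t)-2R(s,t)}{|s-t|^{2b}}\to\kappa(u)^2\quad\text{as }(s,t)\to(u,u),\ s\ne t.$$

Assumption (A4) covers Matérn kernels with $a>2$ and the squared exponential kernel. It also covers smooth subject effects that contain an independent random intercept and slope.

### A.2. Decomposition of the critical value

Write $q=Q_\infty$. Under (A4), $\psi_0$ is the function given there. Under (A1) we take $\psi_0$ to be a small positive constant, chosen as follows. A smooth, even, compactly supported function equal to one on $[-1,1]$ has a cosine transform bounded in absolute value by $Cf_a$. Hence the constant kernel satisfies $1\preceq C\Sigma_a$, and we can arrange that $K-\psi_0^2$ satisfies (A1), and also (A3) when $K$ does.

In both cases $U=\psi_0(Z+\zeta)$ in law, where $Z$ is a continuous Gaussian process independent of $\zeta$. For $z\in C[0,1]$ and a continuous Gaussian process $W$ independent of $(Z,\zeta)$, define
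$$M(z)=\max_s\{z(s)-q/\psi_0(s)\},\qquad \lambda(z)=\varphi\{M(z)\}\,\mathbf 1\{M(z)+M(-z)<0\},$$
$$\gamma(z;W)=\mathrm EM(z+W)-M(z),\qquad \Gamma(W)=\mathrm E\{\lambda(Z)\gamma(Z;W)\}.$$
Both $\gamma$ and $\Gamma$ are nonnegative and nondecreasing in the covariance of $W$.

Since $\operatorname{var}\{Z(s)-Z(t)\}>0$ for $s\neq t$, the maximizer $\tau$ in $M(Z)$ is almost surely unique [14, Lemma 2.6]. Put $\Lambda=\mathrm E\{\lambda(Z)/\psi_0(\tau)\}$. It is positive because $\lambda>0$ near $z=0$.

Let $q(W)$ be the $(1-\alpha)$ quantile of $\|U+\psi_0W\|$. Let $W_m$ have covariance $R_m(s,t)/\{m\psi_0(s)\psi_0(t)\}$, so that $\mathrm E\|W_m\|^2\le C/m$ in each theorem. With $v_m=\sup_s\{1+R_m(s,s)/m\}^{1/2}$ we have $Q_m\le q(W_m)\le v_mQ_m$. Thus (1) gives
$$q(W_m)/q\le1+D_m\le v_m\,q(W_m)/q,\qquad v_m=1+O(1/m).\tag{A.1}$$

**Lemma A.1.** *Under (A1) or (A4), as $\delta^2=\mathrm E\|W\|^2\to0$,*
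$$q(W)-q=\{1+o(1)\}\,\Gamma(W)/\Lambda+O(\delta^2).$$

**Proof.** Let $L(p_1,p_2)=\Phi(-p_1)-\Phi(p_2)$, which is positive exactly when $p_1+p_2<0$. Integrating out $\zeta$ gives
$$\Pr(\|U+\psi_0W\|\le q+d)=\mathrm E\,L_+\{M(Z+W-d/\psi_0),\,M(-Z-W-d/\psi_0)\}.$$
In particular $\|U\|$ has a continuous distribution function, whose value at $q$ is $1-\alpha$. For an increment $\eta\in\mathbb R^2$, with $|\eta|=|\eta_1|+|\eta_2|$,
$$\big|L_+(p+\eta)-L_+(p)-\mathbf 1\{L(p)>0\}\nabla L(p)\cdot\eta\big|\le C|\eta|^2+C|\eta|\,\mathbf 1(|p_1+p_2|\le|\eta|).$$

The variable $M(Z)+M(-Z)$ is a convex function of $Z$. Its distribution function is therefore log-concave, by log-concavity of Gaussian measures. That function is positive to the right of $2M(0)<0$, so it is Lipschitz near zero. Hence $\Pr\{|M(Z)+M(-Z)|\le y\}\le Cy$ for all $y>0$.

Apply the expansion at $p=(M(Z),M(-Z))$. The increment is at most $C(\|W\|+|d|)$, a bound independent of $Z$. The two linear terms have equal means by the symmetry $(Z,W)\mapsto(-Z,-W)$. The probability above therefore equals
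$$1-\alpha-2\mathrm E[\lambda(Z)\{M(Z+W-d/\psi_0)-M(Z)\}]+O(\delta^2+d^2).$$

The difference $M(Z+W)-M(Z+W-d/\psi_0)$ lies between the values of $d/\psi_0$ at the two maximizers. Both maximizers tend to $\tau$ in probability as $\delta,d\to0$. So the probability equals
$$1-\alpha-2\Gamma(W)+2d\Lambda\{1+o(1)\}+O(\delta^2+d^2).$$
Note that $0\le\Gamma(W)\le C\delta$. For fixed $\epsilon\in(0,1)$ and a large constant $C'$, the choices $d=(1\pm\epsilon)\Gamma(W)/\Lambda\pm C'\delta^2$ eventually give probabilities on opposite sides of $1-\alpha$. □

We next introduce the tools for bounding $\Gamma$. Let $g_k(u)=\exp(-4^ku^2)$, and let $\xi_0,\xi_1,\dots$ be independent stationary Gaussian processes on $\mathbb R$ with covariance functions $g_k$. Then $\mathrm E\|\xi_k\|^2\le C(k+1)$. The spectral density of $g_k$ is $\pi^{-1/2}2^{-k}\exp(-\omega^2/4^{k+1})$. Summing shows that, for every $a>0$,
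$$\sum_{k\ge0}2^{-ak}\xi_k\ \text{ has a spectral density between } cf_a\text{ and }Cf_a.\tag{A.2}$$

For $\theta>0$, let $F(z)=\theta^{-1}\ln\int_0^1e^{\theta z(s)}ds$. This functional is convex and 1-Lipschitz, and tends to $\max z$ as $\theta\to\infty$. Let $\langle\cdot\rangle_z$ denote the average under the density proportional to $e^{\theta z}$. The derivative of $F$ in direction $w$ is $\langle w\rangle_z$. Its second derivative is the nonnegative form
$$H_z(w,w')=\theta\{\langle ww'\rangle_z-\langle w\rangle_z\langle w'\rangle_z\}.$$

Given a process $X$, let $x,x'$ be conditionally independent draws from the density proportional to $e^{\theta X}$, and put
$$e_k(X)=\theta\,\mathrm E\{1-g_k(x-x')\}.$$
This equals $\mathrm EH_X(\eta,\eta)$ when $\eta$ is a copy of $\xi_k$ independent of $X$.

Gaussian integration by parts gives two identities. If $(X,Y)$ is jointly Gaussian with $\operatorname{cov}\{Y(s),X(t)\}=\varrho(s-t)$, then
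$$\mathrm EY(x)=\theta\,\mathrm E\{\varrho(0)-\varrho(x-x')\}.\tag{A.3}$$
This remains true when an independent drift is added to $X$. If $V$ is Gaussian, independent of $Z$, with covariance $\varrho(s-t)$, and $\chi$ is bounded, then
$$\mathrm E[\chi(Z)\{F(Z+\sqrt\varepsilon V)-F(Z)\}]=\frac12\int_0^\varepsilon\theta\,\mathrm E[\chi(Z)\{\varrho(0)-\varrho(x-x')\}]\,d\varepsilon',\tag{A.4}$$
where $x,x'$ are drawn under $X=Z+\sqrt{\varepsilon'}V$.

In Lemmas A.2–A.4, $\psi_0$ is constant. Differences of $F$ then converge to differences of $M$ as $\theta\to\infty$, and dominated convergence applies.

**Lemma A.2.** *Assume (A1). If $V$ is a continuous stationary Gaussian process with spectral measure $\nu$, then $\Gamma(\sqrt\varepsilon V)\le C\varepsilon\int(1+\omega)^\beta d\nu(\omega)$. If (A2) holds, then $\Gamma(W_m)\le C\rho_m$ for $m\ge2$.*

**Proof.** Since $\lambda\le1$, we may use (A.4) with $\chi=1$. The first claim then follows from (A.8) in Lemma A.6.

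For the second, by (A.2) and monotonicity we may replace $W_m$ by $\sqrt\varepsilon V$, where $V=\sum_k2^{-bk}\xi_k$ and $\varepsilon=C/m$. Apply Lemma A.6 once to the components of $Z$ and once to those of $\sqrt{\varepsilon'}V$. This gives
$$e_k(Z+\sqrt{\varepsilon'}V)\le C\min(2^{\beta k},\,2^{bk}/\sqrt{\varepsilon'}).$$
By (A.4),
$$\Gamma(W_m)\le C\sum_{k\ge0}\min\{\varepsilon2^{(\beta-2b)k},\ \sqrt\varepsilon\,2^{-bk}\}.$$
If $b>\beta/2$, the sum is at most $C\varepsilon$. Otherwise split it where $2^{(\beta-b)k}=\varepsilon^{-1/2}$. Each part is at most $C\rho_m$. □

For the lower bounds, put $\bar q=q/\psi_0$ and $\Delta_hz(s)=z(s+h)-2z(s)+z(s-h)$. Define
$$\mathcal O=\Big\{z:\|z\|<\bar q/4,\ z(1/2)>\max_{|s-1/2|\ge1/4}z(s)\Big\},\qquad\chi(z)=\min\{1,(2-4\|z\|/\bar q)_+\}.$$
The set $\mathcal O$ is open, $\chi$ is Lipschitz, and $\lambda\ge c\chi\ge c\mathbf 1_{\mathcal O}$. By (A1), the Cameron–Martin space of $Z$ contains all smooth functions. Hence $p_0=\Pr(Z\in\mathcal O)>0$.

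Let $z\in\mathcal O$ have a maximizer $t$, and let $h\le1/4$. Comparing the points $t$ and $t\pm h$ gives
$$M(z+W)-M(z)-W(t)\ge\tfrac12\{\Delta_hz(t)+\Delta_hW(t)\}_+ .$$
Consequently, for any $v,J>0$,
$$\operatorname{var}\Delta_hW(t)\ge v^2\ \text{ and }\ |\Delta_hz(t)|\le Jv\quad\Longrightarrow\quad\gamma(z;W)\ge\tfrac12v\,\mathrm E(\zeta-J)_+.\tag{A.5}$$

**Lemma A.3.** *Assume (A1)–(A2). Then $q(W_m)-q\ge c/m$ for all $m$. If $b<\beta/2$, then for large $m$ we have $\Gamma(W_m)\ge c\rho_m/\ln m$, and under (A3) also $\Gamma(W_m)\ge c\rho_m$.*

**Proof.** Since $R_m$ dominates a positive constant kernel, $q(W_m)\ge q(\sqrt\varepsilon\zeta')$ with $\varepsilon=c/m$. By Anderson's inequality, $P(y)=\Pr(\|Z+y\|\le\bar q)$ is nonincreasing in $|y|$. It tends to zero at infinity, and $\mathrm EP(\zeta)=1-\alpha$. Therefore
$$\frac{d}{dv}\mathrm EP(v\zeta)\Big|_{v=1}=\mathrm E\{P(\zeta)(\zeta^2-1)\}<0.$$
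The distribution function of $\|Z+v\zeta\|$ is Lipschitz, uniformly in $v\ge1$. Taking $v=(1+\varepsilon)^{1/2}$ gives $q(\sqrt\varepsilon\zeta')-q\ge c\varepsilon$ for small $\varepsilon$. Monotonicity in $\varepsilon$ extends the first claim to all $m$.

Now let $b<\beta/2$. For $h\le1/4$ and $t\in[1/4,3/4]$, (A2) gives
$$\operatorname{var}\Delta_hW_m(t)\ge\frac cm\int_0^\infty\sin^4(\omega h/2)f_b(\omega)\,d\omega\ge ch^{2b}/m.$$

Under (A3), $\Delta_hZ(\tau)\mathbf 1_{\mathcal O}(Z)=O_P(h^\beta)$. For $a>2$ this holds because $Z$ has $C^2$ paths, and for $a<2$ it follows from Lemma A.7. Choose $h^{\beta-b}=m^{-1/2}$, so that $h^\beta=m^{-1/2}h^b=\rho_m$. For a large fixed $J$, (A.5) applies to $Z$ with $v=c\rho_m$ on an event of probability at least $p_0/2$. Hence $\Gamma(W_m)\ge c\rho_m$.

Without (A3), (A1) still gives $\operatorname{var}\Delta_hZ(s)\le Ch^{2\beta}\ln(1/h)$. The increments of $\Delta_hZ$ have variance at most $C|s-t|^{\min(a,1)}$. Dudley's entropy bound yields
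$$\mathrm E\sup_{s\in[1/4,3/4]}|\Delta_hZ(s)|\le Ch^\beta\ln(1/h).$$
Choose $h^{\beta-b}=m^{-1/2}/\ln m$. The same argument gives $\Gamma(W_m)\ge c\rho_m(\ln m)^{-b/(\beta-b)}$, and $b/(\beta-b)<1$. □

**Lemma A.4.** *Assume (A1) and (A3). Let $V$ be a continuous stationary Gaussian process with spectral measure $\nu$. For small $\varepsilon$, with $\Omega=\varepsilon^{-1/16}$,*
$$\Gamma(\sqrt\varepsilon V)\ge c\,\varepsilon\int_{[1,\Omega]}\omega^\beta\,d\nu(\omega).$$

**Proof.** *Case $a>2$.* By monotonicity, replace $\sqrt\varepsilon V$ by the process $W$ whose spectral measure is $\varepsilon\nu$ restricted to $[1,\Omega]$. Sobolev's inequality gives $\mathrm E\|W'\|^2+\mathrm E\|W''\|^2\le C\varepsilon\Omega^6\to0$. So the event $\mathcal E=\{\|W'\|\le1/4,\ \|W''\|\le1\}$ has probability tending to one.

Fix $J$ with $\Pr(Z\in\mathcal O,\ \|Z''\|\le J)\ge p_0/2$. For such a path and on $\mathcal E$, evaluating $Z+W$ at $\tau+W'(\tau)/(J+1)$ gives
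$$M(Z+W)-M(Z)-W(\tau)\ge W'(\tau)^2/(2J+2).$$
The left side is always nonnegative. Given $Z$, the variable $W'(\tau)$ is normal with variance $\varepsilon\int_{[1,\Omega]}\omega^2d\nu$. By the Cauchy–Schwarz inequality, $\mathcal E$ eventually carries at least half of its second moment. This proves the claim.

*Case $a<2$.* For $\varepsilon'\le\varepsilon$, let $X=Z+\sqrt{\varepsilon'}V$ and
$$e_k^\chi=\theta\,\mathrm E[\chi(Z)\{1-g_k(x-x')\}].$$
By (A.8), $e_k^\chi\le C_12^{ak}$. We first prove a matching lower bound.

Let $u_k=c2^{-ak}$ with $c$ small. By (A.2) we can write $Z=Z_k+u_k\xi_k$ with independent terms, where $Z_k$ has a spectral density comparable to $f_a$ uniformly in $k$. Integration by parts in $\xi_k$ gives
$$\mathrm E\{\chi(Z)\langle u_k\xi_k\rangle_X\}=u_k^2e_k^\chi+O(u_k^2).$$
To see the size of the remainder, expand $u_k\xi_k=\sum_i\zeta_ih_i$ with iid standard normal $\zeta_i$ and $\sum_ih_i(s)^2=u_k^2$. The remainder is $\mathrm E\sum_i\langle h_i\rangle_X\,\partial\chi(Z)/\partial\zeta_i$. Both sequences in this sum have Euclidean norm at most $Cu_k$.

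By convexity,
$$\langle u_k\xi_k\rangle_X\ge F(X)-F(X-u_k\xi_k)\ge F(Z)-F(Z_k)-2\sqrt\varepsilon\|V\|.$$
Since $\chi$ and $F$ are Lipschitz, it follows that
$$u_k^2e_k^\chi\ge\mathrm E[\chi(Z_k)\{F(Z)-F(Z_k)\}]-C(k+1)u_k^2-C\sqrt\varepsilon.\tag{A.6}$$

As $\theta\to\infty$, the first term tends to $\mathrm E\{\chi(Z_k)\gamma(Z_k;u_k\xi_k)\}$. For large $k$ we have $\Pr(Z_k\in\mathcal O)\ge3p_0/4$, because $Z_k\to Z$ in law. Also $\operatorname{var}\Delta_h\xi_k(t)>1$ for $h=2^{-k}$. Lemma A.7 applied to $Z_k$, together with (A.5), shows that the limit is at least $cu_k$.

Thus there are $c_1>0$ and $k_1$ such that, for each small $\varepsilon$ and all sufficiently large $\theta$,
$$e_k^\chi\ge c_12^{ak}\qquad\text{whenever } k\ge k_1,\ \ 2^{ak}\le\varepsilon^{-1/4},\ \ \varepsilon'\le\varepsilon.$$

Fix an integer $J\ge k_1$ with $c_12^{aJ}\ge2C_1+1$. For $\omega\in[1,\Omega]$, choose $l$ with $2^l\le\omega<2^{l+1}$. Considering $|u|\le2^{-l}$ and $|u|>2^{-l}$ separately gives
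$$1-g_{l+J}(u)\le4^{J+1}(1-\cos\omega u)+2\{1-g_l(u)\}.$$
For small $\varepsilon$ the lower bound applies to $k=l+J$, so
$$4^{J+1}\theta\,\mathrm E[\chi(Z)\{1-\cos\omega(x-x')\}]\ge e^\chi_{l+J}-2e^\chi_l\ge2^{al}\ge(\omega/2)^a.$$
Integrate against $\nu$, insert the result in (A.4), let $\theta\to\infty$, and use $\lambda\ge c\chi$. □

**Lemma A.5.** *Under (A4)–(A5), $m^{1/(2-b)}\Gamma(W_m)/\Lambda\to qA$, and $0<A<\infty$.*

**Proof.** Let $\tilde Z=Z-q/\psi_0$ and $h=m^{-1/(4-2b)}$. Condition on $Z$. For $y$ with $\tau+hy\in[0,1]$, put
$$d_h(y)=h^{-2}\{\tilde Z(\tau+hy)-\tilde Z(\tau)\},\qquad V_h(y)=h^{-2}\{W_m(\tau+hy)-W_m(\tau)\}.$$
Then $h^{-2}\gamma(Z;W_m)=\mathrm E\{\sup_y(d_h+V_h)\mid Z\}$. Lemma A.8 gives $d_h(y)\le-y^2/N$, with $N$ as defined there.

By (A5), the increments of $V_h$ have variance at most $C|y-y'|^{2b}$. Moreover $V_h$ converges in law, uniformly on compact sets, to $\{\kappa(\tau)/\psi_0(\tau)\}B_b$. Fix $b'\in(b,1)$ and put $S_h=\sup_y|V_h(y)|/(1+|y|^{b'})$. Dudley's bound on dyadic blocks gives $\mathrm E(S_h^2\mid Z)\le C$. Hence the maximizer of $d_h+V_h$ is tight, and
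$$0\le\sup_y(d_h+V_h)\le S_h+CS_h^{2/(2-b')}N^{b'/(2-b')}.$$
Since $2/(2-b')<2$, this bound is uniformly integrable given $Z$. Its conditional mean is at most $CN^{b'/(2-b')}$, which is integrable by Lemma A.8.

If $\tau$ is interior, then $d_h(y)\to\tilde Z''(\tau)y^2/2$ locally uniformly, and $\tilde Z''(\tau)\le-2/N$. If $\tau$ is an endpoint, then $\tilde Z'(\tau)\ne0$ almost surely, because $\tilde Z'(0)$ and $\tilde Z'(1)$ are nondegenerate normal variables. In that case the supremum tends to zero. Self-similarity of $B_b$ and dominated convergence now give
$$h^{-2}\Gamma(W_m)\to\mathcal C_b\,\mathrm E\Big[\lambda(Z)\{\kappa(\tau)/\psi_0(\tau)\}^{2/(2-b)}|\tilde Z''(\tau)|^{-b/(2-b)}\mathbf 1(0<\tau<1)\Big]<\infty.\tag{A.7}$$

It remains to identify this limit. Given $Z$, we have $\max U\le q$ exactly when $\zeta\le-M(Z)$, and the derivative of $-M(Z)$ in $q$ is $1/\psi_0(\tau)$. At $\zeta=-M(Z)$, the path $U$ equals
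$$U^q=q+\psi_0\{\tilde Z-\tilde Z(\tau)\}.$$
This path stays above $-q$ exactly when $\lambda(Z)>0$. Hence, for any nonnegative even functional $\Psi$,
$$\mathrm E\{\Psi(U)\mid\|U\|=q\}=\Lambda^{-1}\mathrm E\{\lambda(Z)\Psi(U^q)/\psi_0(\tau)\}$$
defines a version of the conditional expectation. At an interior $\tau$ we have $(U^q)''(\tau)=\psi_0(\tau)\tilde Z''(\tau)$, so the limit in (A.7) equals $\Lambda qA$. This version is continuous in $q$: the integrands are almost surely continuous at each level, and they are uniformly integrable by Lemma A.8.

Finally we show that $A>0$. By (A4), $|K(s,1/2)|<1$ for $s\ne1/2$. The function $qK(\cdot,1/2)$ lies in the Cameron–Martin space of $U$. It therefore equals $\psi_0(z+y)$ for some real $y$ and some $z$ in the support of $Z$. For this $z$ we have $\lambda(z)>0$, and the unique maximizer in $M(z)$ is $1/2$. On a neighborhood of $z$, $\lambda$ is positive and all maximizers are interior. □

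**Proof of Theorem 1.** The upper bound follows from (A.1) and Lemmas A.1 and A.2. Lemma A.3 and (A.1) give $D_m\ge c/m$ for all $m$. This settles the case $b>\beta/2$ and the first lower bound for $b=\beta/2$. It also allows us to restrict attention to large $m$.

For $b<\beta/2$, both lower bounds follow from Lemmas A.1 and A.3, since $1/m=o(\rho_m/\ln m)$. For $b=\beta/2$ under (A3), apply Lemma A.4 with $d\nu=f_b\,d\omega$ and $\varepsilon=c/m$. This gives $\Gamma(W_m)\ge c(\ln m)/m$, and Lemma A.1 completes the proof. □

**Proof of Theorem 2.** Combine (A.1) and Lemma A.1 with Lemma A.2 when the integral is finite, and with Lemma A.4 when it is infinite. □

**Proof of Theorem 3.** Combine (A.1) with Lemmas A.1 and A.5, noting that $1/(2-b)<1$. □

**Proof of Corollary 1.** In both settings $D_m\to0$ and $D_m>0$ for every $m$. Under (A4)–(A5), positivity holds because $q(W_m)$ is nonincreasing in $m$ and exceeds $q$ for large $m$.

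The integer $m^*$ minimizes $\ln(1+m/r)+2\ln(1+D_m)$, and this minimum tends to zero. Hence $m^*\to\infty$ and $m^*/r\to0$. Along any sequence with these two properties, the criterion equals $(m/r+2D_m)\{1+o(1)\}$.

Under (A1)–(A3), both $m^*/r$ and $\rho_{m^*}$ are therefore at most $C\min_{m\ge2}(m/r+\rho_m)$, which gives the stated orders. Under (A4)–(A5), substitute $m=yr^{(2-b)/(3-b)}$. The rescaled criterion is asymptotic to $y+2Ay^{-1/(2-b)}$, whose unique minimizer is $\{2A/(2-b)\}^{(2-b)/(3-b)}$. □

### A.3. Technical lemmas

**Lemma A.6.** *Let $0<s_{k+1}\le\vartheta s_k$ for all $k\ge0$, where $\vartheta<1$. Let $X=Y+\sum_ks_k\xi_k$, where $Y$ is any continuous process independent of the $\xi_k$. Then $e_k(X)\le C/s_k$ for all $k$ and $\theta$, with $C$ depending only on $\vartheta$.*

*In particular, if $X$ is a continuous Gaussian process with covariance $\succeq c\Sigma_a$, then*
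$$e_k(X)\le C2^{\beta k},\qquad\theta\,\mathrm E\{1-\cos\omega(x-x')\}\le C(1+\omega)^\beta,\tag{A.8}$$
*with $C$ depending only on $a$ and $c$.*

**Proof.** Write $e_k=e_k(X)$ and $B=\sup_ks_ke_k$. Then $B\le\theta s_0<\infty$. We bound $B$ by a slowly growing function of itself. If $\theta s_k\le1$, then $s_ke_k\le1$, so fix $k$ with $\theta s_k>1$.

Obtain $\tilde X$ from $X$ by replacing $\xi_k$ with an independent copy $\tilde\xi_k$. Draw $x$ under $X$ and $\tilde x$ under $\tilde X$, conditionally independently. Then $\tilde x$ is independent of $\xi_k$. By stationarity and scaling,
$$S=\sup_{u\in\mathbb R}\frac{|\xi_k(\tilde x+u)|}{\{\ln(3+2^k|u|)\}^{1/2}}$$
has the law of $\sup_u|\xi_0(u)|/\{\ln(3+|u|)\}^{1/2}$. Gaussian concentration and a union bound over unit intervals give $\mathrm ES^2<\infty$. By (A.3) and the Cauchy–Schwarz inequality,
$$(s_ke_k)^2=\{\mathrm E\xi_k(x)\}^2\le C\,\mathrm E\ln(3+2^k|x-\tilde x|)\le C+C\sum_{l=0}^k\Pr(|x-\tilde x|>2^{-l}).\tag{A.9}$$

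Fix $l\le k$, and let $\eta$ be a copy of $\xi_l$ independent of everything else. Its increments over distances above $2^{-l}$ have variance at least one, so
$$\Pr(|x-\tilde x|>2^{-l})\le C\,\mathrm E|\eta(x)-\eta(\tilde x)|.$$
We split this difference at $\langle\eta\rangle_X$ and $\langle\eta\rangle_{\tilde X}$. For the outer terms,
$$\mathrm E\{\eta(x)-\langle\eta\rangle_X\}^2=e_l/\theta\le Bs_k/s_l,$$
and the same holds for $(\tilde x,\tilde X)$.

For the middle term, let
$$X_\phi=X-s_k\xi_k+s_k(\xi_k\cos\phi+\tilde\xi_k\sin\phi),\qquad\phi\in[0,\pi/2].$$
Each $X_\phi$ has the law of $X$. Its derivative $\dot X_\phi$ in $\phi$ is independent of $X_\phi$ and has the law of $s_k\xi_k$. The Cauchy–Schwarz inequality for the form $H$ gives
$$\mathrm E|\langle\eta\rangle_X-\langle\eta\rangle_{\tilde X}|\le\int_0^{\pi/2}\mathrm E|H_{X_\phi}(\eta,\dot X_\phi)|\,d\phi\le\frac\pi2(e_l\,s_k^2e_k)^{1/2}\le\frac\pi2B(s_k/s_l)^{1/2}.$$

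It follows that
$$\Pr(|x-\tilde x|>2^{-l})\le\min\{1,\ C(1+B)\vartheta^{(k-l)/2}\}.$$
The sum in (A.9) is therefore at most $C\ln(3+B)$. Taking the supremum over $k$ gives $B^2\le C\ln(3+B)$, and hence $B\le C$.

For (A.8), (A.2) allows us to take $s_k$ proportional to $2^{-ak}$, which gives $e_k\le C2^{ak}$. Also $1-g_{k+1}\le4(1-g_k)$, so $e_k\le4^ke_0\le C4^k$. The second bound follows from $1-\cos\omega u\le4\{1-g_k(u)\}$, valid for $\omega\le2^k$. □

**Lemma A.7.** *Let $a<2$. Let $X$ be a stationary Gaussian process on $\mathbb R$ with spectral density $f$ between $c_1f_a$ and $C_1f_a$, and let $t^*$ be its maximizer on $[0,1]$. Then $\mathrm E|\Delta_hX(t^*)|\le Ch^a$ for $h\le1/4$, with $C$ depending only on $a,c_1,C_1$.*

**Proof.** Apply (A.3) with $Y=-\Delta_hX$, and then (A.8):
$$\begin{aligned}-\mathrm E\Delta_hX(x)&=\int_0^\infty(2-2\cos\omega h)\,\theta\,\mathrm E\{1-\cos\omega(x-x')\}f(\omega)\,d\omega\\&\le C\int_0^\infty\min(1,\omega^2h^2)(1+\omega)^{-a-1}d\omega\le Ch^a.\end{aligned}$$
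The maximizer is almost surely unique, so letting $\theta\to\infty$ gives $-\mathrm E\Delta_hX(t^*)\le Ch^a$.

If $t^*\in[h,1-h]$, then $\Delta_hX(t^*)\le0$. The positive part of $\Delta_hX(t^*)$ is therefore at most the supremum of $|\Delta_hX|$ over $[0,h]\cup[1-h,1]$. The process $\Delta_hX$ has variance at most $Ch^{2a}$. Its increment at lag $u>0$ has variance at most
$$C\int_0^\infty\min(1,\omega^4h^4)(\omega u)^af_a(\omega)\,d\omega\le Ch^au^a.$$
By Dudley's bound, that supremum has mean at most $Ch^a$. The identity $|y|=-y+2y_+$ completes the proof. □

**Lemma A.8.** *Assume (A4) and let $\tilde Z=Z-q/\psi_0$. There is a function $N\ge1$ of $Z$ such that $\tilde Z(s)\le\tilde Z(\tau)-(s-\tau)^2/N$ for all $s$, and $\Pr(N>v)\le C/v$ for all $v>0$. The constant does not depend on $q$.*

**Proof.** Put $\psi=\psi_1/\psi_0$. By (A4), $\tilde Z=Y+\zeta'\psi$ with $\zeta'$ independent of $Y$. Given $Y$, the function $\Theta(y)=\max_s\{Y(s)+y\psi(s)\}$ is convex. Its right derivative $\Theta'$ has total variation at most $\psi(1)-\psi(0)$. Let
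$$N_0(y)=\sup_{y'\neq y}|\Theta'(y')-\Theta'(y)|/|y'-y|.$$
By the Hardy–Littlewood maximal inequality, $\{y:N_0(y)>v\}$ has Lebesgue measure at most $C/v$. Hence $\Pr\{N_0(\zeta')>v\}\le C/v$.

When $N_0(\zeta')<\infty$, $\Theta$ is differentiable at $\zeta'$ with derivative $\psi(\tau)$. For every $s$ and every real $u$,
$$\tilde Z(s)\le\Theta(\zeta'+u)-u\psi(s)\le\tilde Z(\tau)+u\{\psi(\tau)-\psi(s)\}+N_0(\zeta')u^2/2.$$
Minimize over $u$ and use $\min\psi'>0$. The required inequality then holds with $C\{1+N_0(\zeta')\}$ in place of $N$. Take $N$ to be the smallest number in $[1,\infty)$ for which it holds. □

## References

[1] T.W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170–176.

[2] S. Asmussen, P. Glynn, J. Pitman, Discretization error in simulation of one-dimensional reflecting Brownian motion, Ann. Appl. Probab. 5 (1995) 875–896.

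[3] A.D. Barbour, A note on the maximum size of a closed epidemic, J. R. Stat. Soc. Ser. B 37 (1975) 459–460.

[4] V.I. Bogachev, Gaussian Measures, American Mathematical Society, Providence, 1998.

[5] G. Cao, L. Wang, Simultaneous inference for the mean of repeated functional data, J. Multivariate Anal. 165 (2018) 279–295.

[6] G. Cao, L. Yang, D. Todem, Simultaneous inference for the mean function based on dense functional data, J. Nonparametr. Stat. 24 (2012) 359–377.

[7] S. Chatterjee, An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424, 2005.

[8] V. Chernozhukov, D. Chetverikov, K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, Probab. Theory Related Fields 162 (2015) 47–70.

[9] W.G. Cochran, Sampling Techniques, third ed., Wiley, New York, 1977.

[10] H.E. Daniels, T.H.R. Skyrme, The maximum of a random walk whose mean path has a maximum, Adv. Appl. Probab. 17 (1985) 85–99.

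[11] D.A. Degras, Simultaneous confidence bands for nonparametric regression with functional data, Statist. Sinica 21 (2011) 1735–1765.

[12] C.-Z. Di, C.M. Crainiceanu, B.S. Caffo, N.M. Punjabi, Multilevel functional principal component analysis, Ann. Appl. Stat. 3 (2009) 458–488.

[13] S. Janson, G. Louchard, A. Martin-Löf, The maximum of Brownian motion with parabolic drift, Electron. J. Probab. 15 (2010) 1893–1929.

[14] J. Kim, D. Pollard, Cube root asymptotics, Ann. Statist. 18 (1990) 191–219.

[15] D. Liebl, M. Reimherr, Fast and fair simultaneous confidence bands for functional parameters, J. R. Stat. Soc. Ser. B 85 (2023) 842–868.

[16] B. Maus, G.J.P. van Breukelen, R. Goebel, M.P.F. Berger, Optimal design of multi-subject blocked fMRI experiments, NeuroImage 56 (2011) 1338–1352.

[17] M. Moerbeek, G.J.P. van Breukelen, M.P.F. Berger, Design issues for experiments in multilevel populations, J. Educ. Behav. Stat. 25 (2000) 271–284.

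[18] C. Mönch, Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion, arXiv:2607.21374, 2026.

[19] H. Ota, Sharp bounds for near-maximizers of Gaussian processes, arXiv:2611.16233, 2026.

[20] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Lecture Notes in Math. 1206, Springer, Berlin, 1986, pp. 167–241.

[21] F.J.E. Telschow, A. Schwartzman, Simultaneous confidence bands for functional data using the Gaussian kinematic formula, J. Statist. Plann. Inference 216 (2022) 70–94.
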